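# A short proof of the convergence rate of optimistic planning with continuous actions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Buşoniu, Páll, and Munos introduced optimistic planning with continuous actions for discounted nonlinear control, and bounded its error in terms of the number of model calls. Their analysis rests on an inductive description of the shape of the boxes into which the algorithm cuts the space of action sequences. We give a self-contained proof that needs no such description. It fixes an accuracy and counts the splits that can precede it: along any path in the search tree, these correspond to distinct points of a square grid. The count bounds both the depth of the search and the cost of an expansion, and a single inequality then covers both cases of the theorem. The resulting rates are faster than the original ones.**

## I. Introduction

We consider the maximization of an infinite sum of discounted rewards for a discrete-time nonlinear system with a bounded scalar input. *Optimistic planning with continuous actions* (OPC), due to Buşoniu, Páll, and Munos [3], solves this problem approximately by branch and bound over boxes of action sequences. Its main guarantee, Theorem 6 of [3], bounds the error as a function of the simulation budget and of a branching factor that measures the difficulty of the problem.

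The hard step in [3] is to show how fast the boxes shrink. The proof sketched there studies the number of splits as a function of the dimension, and determines by induction the lengths of the ranges on which this function is constant. One auxiliary staircase function then bounds the number of discretized dimensions, and a second bounds the number of splits in each. These estimates are summed into a diameter bound at a given depth, and the depth is finally related to the budget.

We replace the induction and both staircases by one observation. Let $\gamma$ be the discount factor and $M\ge1/\gamma$ the number of pieces per split. After $s$ splits, dimension $k$ has weight $\gamma^kM^{-s}$, and OPC always splits a dimension of largest weight. A weight can exceed $\gamma^J$ only if $k<J$ and $s<J$, so after $J^2$ splits none does. This gives the theorem of [3] under the same assumptions, with better exponents and no logarithmic factors. No outside result is used in the proof.

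The algorithm, the Lipschitz estimate for the value, and the branching factor in the form used here are from [3], which builds on Lipschitz planning [5]. The optimism argument and the counting of expandable nodes by depth are standard, and come from Hren and Munos [6] and Munos [9]. Discarding coordinates below a threshold and discretizing the others down to it is a classical way to estimate metric entropy [7]; see [1] for a recent treatment of exponentially decaying coordinates. Our contribution is to apply this kind of count to the splitting rule of OPC. Later work on OPC includes the journal article [4] and extensions to hybrid inputs [8] and to finite-horizon problems with state constraints [2]. To our knowledge, the infinite-horizon analyses among these retain the staircase approach. Our detailed comparisons refer to [3].

Sections II and III set up the problem and the algorithm, and Section IV proves the theorem. Section V compares the bounds with those of [3], and Section VI concludes.

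## II. Problem statement

The system is $x_{k+1}=f(x_k,u_k)$, with states in $X\subseteq\mathbb R^p$, actions in $U$, and reward function $\rho:X\times U\to\mathbb R$. Fix $x_0$ and $\gamma\in(0,1)$. For a sequence $\boldsymbol u=(u_0,u_1,\dots)\in U^\infty$ and a horizon $0\le N\le\infty$, let
$$v_N(\boldsymbol u)=\sum_{0\le k<N}\gamma^k\rho(x_k,u_k).$$
The value of the sequence is $v(\boldsymbol u)=v_\infty(\boldsymbol u)$, and the optimal value is $v^*=\sup_{\boldsymbol u}v(\boldsymbol u)$. The hypotheses of [3] are in force throughout.

*Assumption 1:*

(i) The function $\rho$ takes values in $[0,1]$.

(ii) The action space is $U=[0,1]$.

(iii) For some norm and some constants $L_f,L_\rho$, all $x,x'\in X$ and $u,u'\in U$ satisfy
$$\|f(x,u)-f(x',u')\|\le L_f(\|x-x'\|+|u-u'|),$$
$$|\rho(x,u)-\rho(x',u')|\le L_\rho(\|x-x'\|+|u-u'|).$$

(iv) $\gamma L_f<1$.

We write $L_v=\max\{1,L_\rho\}/(1-\gamma L_f)$, so that $L_v\ge1$.

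## III. Optimistic planning for continuous actions

Fix an integer $M\ge2$. OPC grows a tree with root $U^\infty$, whose nodes are *boxes*: products of intervals, one for each time step $k\ge0$. Expanding a box means cutting one of its intervals into $M$ equal parts, which creates $M$ children. If dimension $k$ of a box $\mathcal U$ has been split $s(k)$ times, its length $d_k$ and its *weight* $w_k$ are
$$d_k=M^{-s(k)},\qquad w_k=\gamma^kd_k.$$
The *horizon* $K(\mathcal U)$ is the smallest $K\ge0$ such that $s(k)=0$ for all $k\ge K$.

Each box has a sample sequence $\boldsymbol u^{\mathcal U}\in\mathcal U$. Its first $K(\mathcal U)$ actions may lie anywhere in their intervals, and the remaining ones are zero. The sample value, diameter, and b-value of the box are
$$\hat v(\mathcal U)=v_{K(\mathcal U)}(\boldsymbol u^{\mathcal U}),\qquad \delta(\mathcal U)=L_v\sum_{k\ge0}w_k,\qquad b(\mathcal U)=\hat v(\mathcal U)+\delta(\mathcal U).$$

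*Lemma 2:* If $\boldsymbol u\in\mathcal U$ and $K(\mathcal U)\le N\le\infty$, then $|v_N(\boldsymbol u)-\hat v(\mathcal U)|\le\delta(\mathcal U)$.

*Proof:* Let $K=K(\mathcal U)$, let $u'_k,x'_k$ be the actions and states of the sample sequence, and put $e_k=\|x_k-x'_k\|+|u_k-u'_k|$. Then $e_0\le d_0$ and $e_k\le L_fe_{k-1}+d_k$ for $k\ge1$. Hence the finite sum $S=\sum_{k<K}\gamma^ke_k$ satisfies $S\le\gamma L_fS+\sum_{k<K}w_k$, and so
$$|v_K(\boldsymbol u)-\hat v(\mathcal U)|\le L_\rho S\le L_v\sum_{k<K}w_k.$$
The remaining rewards give $0\le v_N(\boldsymbol u)-v_K(\boldsymbol u)\le\sum_{k\ge K}\gamma^k\le L_v\sum_{k\ge K}w_k$. Adding the two bounds proves the claim. ∎

> **Algorithm 1** OPC [3]
>
> 1. Start from the tree whose only node is $U^\infty$.
> 2. Until the budget of $n$ model calls runs out, select a leaf with the largest b-value and expand it along a dimension of largest weight.
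> 3. Return the sample sequence $\hat{\boldsymbol u}$ of a leaf with the largest $\hat v$.

A model call is one evaluation of the pair $f,\rho$. An expansion simulates the samples of $M$ children, so its cost is at most $M$ times their horizon. The last expansion may be either completed or undone when the budget runs out, and in both cases we count its box as *selected*. Thus the full expansion costs of the selected boxes add up to at least $n$.

Samples are placed and ties are broken by arbitrary fixed rules. Expanding every node by these rules defines the infinite *full tree*, of which OPC builds a finite part.

## IV. Analysis

We first bound the error by the diameter of any selected box (Proposition 3). The central step shows that a box either has a small diameter, or is shallow and cheap to expand (Theorem 4). The branching factor limits the number of shallow boxes that can be selected (Definition 5), and the rate follows (Theorem 6).

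*Proposition 3:* Every selected box $\mathcal U$ satisfies $b(\mathcal U)\ge v^*$ and $v^*-v(\hat{\boldsymbol u})\le2\delta(\mathcal U)$.

*Proof:* When $\mathcal U$ is selected, the leaves cover $U^\infty$, and by Lemma 2 the b-value of each leaf bounds $v$ on that leaf. The largest b-value, which is $b(\mathcal U)$, is therefore at least $v^*$.

Let $\mathcal U'$ be a leaf of the final tree that equals or descends from $\mathcal U$. Its sample lies in $\mathcal U$ and its horizon is at least $K(\mathcal U)$. Nonnegativity of the rewards, the output rule, and Lemma 2 give
$$v(\hat{\boldsymbol u})\ge\hat v(\mathcal U')\ge\hat v(\mathcal U)-\delta(\mathcal U)=b(\mathcal U)-2\delta(\mathcal U)\ge v^*-2\delta(\mathcal U).\qquad∎$$

For an integer $J\ge1$, call a box of the full tree *$J$-coarse* if one of its weights exceeds $\gamma^J$.

*Theorem 4:* Let $M\ge1/\gamma$. A $J$-coarse box has depth less than $J^2$ and costs at most $MJ$ model calls to expand. Every other box satisfies
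$$\delta(\mathcal U)\le L_v\Big(J+\frac1{1-\gamma}\Big)\gamma^J.\tag{1}$$

*Proof:* Take a $J$-coarse box at depth $h$. Splitting never increases a weight, so its $h$ ancestors are also $J$-coarse. Label each of these $h+1$ boxes by the pair $(k,s)$, where $k$ is the dimension along which it is split and $s$ is the number of earlier splits of that dimension on the path. The labels are distinct, because each split of dimension $k$ increases its count $s$. Since a largest weight is split, every label satisfies
$$\gamma^J<\gamma^kM^{-s}\le\gamma^{k+s}.\tag{2}$$
So the labels lie in $\{0,\dots,J-1\}^2$, and $h+1\le J^2$. Only dimensions $k<J$ occur, so the children of the box have horizon at most $J$. This gives the cost bound.

In any other box, $w_k\le\min\{\gamma^J,\gamma^k\}$ for all $k$. Summing over $k$ gives (1). ∎

*Definition 5:* Let $\mathcal T_h^*$ be the set of nodes at depth $h$ of the full tree with $b(\mathcal U)\ge v^*$. As in [3], the *asymptotic branching factor* is the least $m\ge1$ that admits a constant $C>0$ with
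$$|\mathcal T_h^*|\le Cm^h\quad\text{for all }h\ge0.\tag{3}$$

Minimality plays no role below, so the results hold for any pair $C,m$ satisfying (3).

*Theorem 6:* Let $\tau=\lceil\log M/\log(1/\gamma)\rceil$ and $a=\sqrt{\frac{2(\tau-1)}{\tau^2\sqrt{MC}}}$. As $n\to\infty$,
$$v^*-v(\hat{\boldsymbol u})=\begin{cases}O\Big(\gamma^{\sqrt{\frac{2(\tau-1)\log n}{\tau^2\log m}}}\Big)&\text{if }m>1,\\[2mm] O\big(\gamma^{a\,n^{1/4}}\big)&\text{if }m=1.\end{cases}\tag{4}$$
When $M\ge1/\gamma$, the following stronger bound holds:
$$v^*-v(\hat{\boldsymbol u})=O(t\gamma^t),\qquad t=\begin{cases}\sqrt{\log n/\log m}&\text{if }m>1,\\ (n/(MC))^{1/3}&\text{if }m=1.\end{cases}\tag{5}$$

Statement (4) is Theorem 6 of [3], without the logarithmic factors that the notation $\tilde O$ allows there.

*Proof:* If $M<1/\gamma$, then $\tau=1$ and (4) only says that the error is bounded, which holds since $0\le v\le1/(1-\gamma)$. So let $M\ge1/\gamma$.

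By Proposition 3 and (3), at most $Cm^h$ boxes are selected at depth $h$. By Theorem 4, the selected $J$-coarse boxes therefore cost at most
$$MJ\sum_{h<J^2}Cm^h\le MCJ^3m^{J^2}$$
model calls in total. If $n$ is larger than this, some selected box is not $J$-coarse. Proposition 3 and (1) then give
$$n>MCJ^3m^{J^2}\quad\Longrightarrow\quad v^*-v(\hat{\boldsymbol u})\le2L_v\Big(J+\frac1{1-\gamma}\Big)\gamma^J.\tag{6}$$

Take $n$ large and $J=\lfloor t\rfloor-1$. If $m=1$, then $MCJ^3<MCt^3=n$. If $m>1$, then $n=m^{t^2}$, and
$$MCJ^3m^{J^2}\le n\cdot MCt^3m^{1-2t}<n.$$
So (6) applies in both cases, and (5) follows from $t-2<J<t$.

Finally, the exponent of $\gamma$ in (4) is at most $t/\sqrt2$ for large $n$. For $m>1$ this is because $4(\tau-1)\le\tau^2$, and for $m=1$ it is because $n^{1/4}=o(t)$. Since $t\gamma^t=O(\gamma^{t/\sqrt2})$, (5) implies (4). ∎

## V. Comparison of the bounds

The proof of the main theorem is complete. This section recovers the intermediate bounds of [3] and shows what a finer count would add.

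### A. Intermediate results

Let $M>1/\gamma$. By Theorem 4, a box at depth $h\ge1$ is not $\lfloor\sqrt h\rfloor$-coarse, so (1) gives
$$\delta(\mathcal U)\le\frac{2L_v}{\gamma(1-\gamma)}\sqrt h\,\gamma^{\sqrt h}.$$
Since $\tau\ge2$ and $2(\tau-1)/\tau^2\le1/2$, this implies the bound $c\sqrt{2h(\tau-1)}\,\gamma^{\sqrt{2h(\tau-1)/\tau^2}}$ of [3, Theorem 4]. That bound vanishes at the root, so it too must be read for $h\ge1$.

The a posteriori bound in [3, Proposition 3] is stated without our factor 2. We use this factor to allow arbitrary samples, and it does not affect the rates. Suppose that every expanded box passes its first $K(\mathcal U)$ sample actions on to one child, as happens with odd $M$ and samples at the centers. Following these children in the proof of Proposition 3 leads to a leaf with $\hat v(\mathcal U')\ge\hat v(\mathcal U)$, and the factor disappears.

### B. A finer count

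Let $M\ge2$ be arbitrary and put $\lambda=\log M/\log(1/\gamma)$. The first inequality in (2) reads $k+\lambda s<J$. The disjoint unit squares $[k,k+1)\times[s,s+1)$ attached to the labels thus lie in the triangle $\{y,z\ge0:\ y+\lambda z\le J+1+\lambda\}$, whose area is
$$H=\frac{(J+1+\lambda)^2}{2\lambda}.$$
Hence Theorem 4 holds with $H$ in place of $J^2$ and with no condition on $M$, and the premise of (6) becomes $n>MCJHm^H$.

For large $n$, this premise is met by $J=\lfloor\sqrt{2\lambda}\,(t-1)-1-\lambda\rfloor$ when $m>1$, since then $H\le(t-1)^2$. When $m=1$ it is met by $J=\lfloor(2\lambda)^{1/3}t-1-\lambda\rfloor$, since then $JH<t^3$. With $t$ as in (5), we obtain
$$v^*-v(\hat{\boldsymbol u})=\begin{cases}O\big(t\gamma^{(2\lambda)^{1/2}t}\big)&\text{if }m>1,\\ O\big(t\gamma^{(2\lambda)^{1/3}t}\big)&\text{if }m=1.\end{cases}\tag{7}$$

For example, take $\gamma=0.85$ and $M=3$, the parameters of the pendulum experiment in [3]. When $m>1$, the coefficient of $\sqrt{\log n/\log m}$ in the exponent is about $0.49$ in (4), exactly $1$ in (5), and about $3.68$ in (7).

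## VI. Conclusions and future work

The convergence rate of OPC follows from counting the weights above a threshold, without determining the order in which they are split or the shape of the resulting boxes. The count also gives the finite-budget guarantee (6) and improves the exponent in both cases of the theorem, replacing $n^{1/4}$ by $n^{1/3}$ when $m=1$. We do not claim that these rates are optimal.

Theorem 4 depends only on the rule for choosing a dimension, and not on the rule for choosing a box. It may therefore also shorten the analysis of related planners, such as those in [4] and [8].

## References

[1] T. Allard and H. Bölcskei, "Metric entropy of analytic function classes via ellipsoidal methods," arXiv:2405.11066.

[2] O. Bokanowski, N. Gammoudi, and H. Zidani, "Optimistic planning algorithms for state-constrained optimal control problems," *Computers & Mathematics with Applications*, vol. 109, 2022.

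[3] L. Buşoniu, E. Páll, and R. Munos, "Discounted near-optimal control of general continuous-action nonlinear systems using optimistic planning," in *Proceedings American Control Conference (ACC-16)*, 2016.

[4] ——, "Continuous-action planning for discounted infinite-horizon nonlinear optimal control with Lipschitz values," *Automatica*, vol. 92, pp. 100–108, 2018.

[5] J.-F. Hren, "Planification optimiste pour systèmes déterministes," Ph.D. dissertation, Université Lille 1, 2012.

[6] J.-F. Hren and R. Munos, "Optimistic planning of deterministic systems," in *Proceedings 8th European Workshop on Reinforcement Learning (EWRL-08)*, 2008, pp. 151–164.

[7] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, vol. 14, no. 2, pp. 3–86, 1959.

[8] I. Lal, I.-C. Morărescu, J. Daafouz, and L. Buşoniu, "Optimistic planning for control of hybrid-input nonlinear systems," *Automatica*, vol. 154, 2023.

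[9] R. Munos, "Optimistic optimization of a deterministic function without the knowledge of its smoothness," in *Advances in Neural Information Processing Systems 24*, 2011, pp. 783–791.
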